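# A heavy-traffic law for blind equilibria in dynamic network congestion games with polynomial costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic network congestion game, $n$ players move synchronously from a common source to a common target, and the cost of an edge depends on how many players take it in the same round. Players may therefore circle in the network to avoid the crowd. We ask whether the inefficiency of selfish routing in such a game can be read from the rate at which its total cost grows with $n$.

For blind equilibria, where routes are chosen in advance, it can. Fix a network in which every cost function is zero or asymptotic to a monomial of integer degree. Unless it is always zero, the optimal social cost is asymptotic to a constant times $n^{1+\alpha}$. The ratio between the cost of any blind equilibrium and the optimum converges to an explicit function of $\alpha$ alone. This limit is less than $2$, and equals $1$ exactly when $\alpha$ is an integer. For piecewise-affine costs, it is either $1$ or $3\sqrt2/4$. For general Nash equilibria, we deduce the exact worst-case limiting price of stability for each maximal degree, and we show that the price of anarchy obeys no such law.

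## 1 Introduction

The price of anarchy of a routing game is the cost of its worst equilibrium divided by the cost of the social optimum. The price of stability is the same ratio for the best equilibrium. Both usually depend on the details of the network, and the worst-case price of anarchy over polynomial costs is unbounded as the degree grows [12].

**Heavy traffic.** These details disappear when the network is fixed and the demand grows. In classical routing games with polynomial costs, the price of anarchy then tends to $1$, both for non-atomic players [6] and for atomic players of bounded weight [14]. Only the edges of one critical degree matter in the limit, and when all costs are monomials of the same degree, selfish and optimal flows agree.

**Dynamic network congestion games.** Bertrand, Markey, Sadhukhan and Sankur [3] introduced *dynamic network congestion games* (dynamic NCGs), in which players congest an edge only by taking it simultaneously. They observed that cycles become useful, and that *blind* Nash equilibria, in which everyone follows a fixed route, always exist.

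Cycles invalidate the heavy-traffic argument. As $n$ grows, players circle for more and more rounds, so an edge of low degree, taken many times, can cost as much as an edge of high degree taken once. Some inefficiency then survives, and one would expect it to depend on the coefficients, on the lengths of the cycles and on how they are connected. This prompts our question:

> If we know only how fast the total cost grows with the number of players, can we tell how much of it is due to selfishness?

**Our contributions.** We consider any fixed arena with one source and one target, whose cost functions are zero or asymptotic to monomials of integer degree. This covers all the piecewise-affine costs of [3]. Two reachability computations give integers $0\le p\le q$: the degree at which the crowd can wait, and the degree of the bottleneck it must then cross. Let

$$
\alpha=\frac{q(p+1)}{q+1},\qquad
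\Lambda(\alpha)=\frac{1+\alpha}{(p+1)^{q/(q+1)}\,(q+1)^{1/(q+1)}} .
\tag{1}
$$

Since $p=\lfloor\alpha\rfloor$ and $q=\alpha/(p+1-\alpha)$, the second expression depends only on $\alpha$.

We prove that the social optimum, unless it is always zero, is asymptotic to a constant times $n^{1+\alpha}$. Every blind Nash equilibrium costs $\Lambda(\alpha)+o(1)$ times as much (Theorem 6). The same holds for coarse correlated equilibria in blind strategies. For costs of degree at most two, the complete list of cases is as follows.

| $(p,q)$ | growth of the optimum | limit $\Lambda$ |
|---|---|---|
| $p=q$ | $n$, $n^2$ or $n^3$ | $1$ |
| $(0,1)$ | $n^{3/2}$ | $3\sqrt2/4\approx1.061$ |
| $(0,2)$ | $n^{5/3}$ | $\approx1.156$ |
| $(1,2)$ | $n^{7/3}$ | $\approx1.019$ |

We then allow general strategies. Over all arenas of degree at most $d\ge1$, the largest limit superior of the price of stability is exactly
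$$\Lambda_d=\frac{2d+1}{(d+1)^{(d+2)/(d+1)}},$$
which increases to $2$ (Theorem 9). In contrast, the limit superior of the price of anarchy is unbounded over acyclic arenas with linear costs (Lemma 10).

**Comparison with related work.** The conclusion of [3] proposes to study costs and prices as functions of $n$. Its authors later proved that both prices tend to $1$ in classical series-parallel networks with linear costs [4]. The algorithms of [3], and their extension to timed networks [9], treat one value of $n$ at a time.

On a single road with linear waiting costs, the trade-off between waiting and congestion is classical in transport economics. It appears in the bottleneck model of Vickrey [13], where equilibria cost twice the optimum [1], and in the models with power-law congestion of Henderson [10] and Chu [5]. Example 2 below is a discrete version of those models, and we claim no novelty for it. Our contribution is that one formula holds on every graph, including graphs with many interacting cycles that are themselves congested.

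We use the potential of Rosenthal [11] as adapted in [3], and the time-expanded networks of Ford and Fulkerson [8]. We also adapt a known property of non-atomic routing: the equilibrium cost per player is the derivative of the minimal potential with respect to the demand [2, 7].

## 2 Preliminaries

### 2.1 Dynamic network congestion games

An *arena* is a finite directed graph $(V,E)$, possibly with parallel edges, with two states $\mathsf{src}$ and $\mathsf{tgt}$ and a non-decreasing cost function $f_e\colon\mathbb N\to\mathbb N$ for each edge $e$. The only edge leaving $\mathsf{tgt}$ is a loop of cost zero, and every state has a path to $\mathsf{tgt}$.

Throughout the paper, each edge satisfies one of two conditions:

- $f_e$ is identically zero. The edge is then *free*, and its *degree* is $d_e=-1$.
- $f_e(x)\sim a_ex^{d_e}$ as $x\to\infty$, for a real $a_e>0$ and an integer $d_e\ge0$.

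The degree of a walk, or of an arena, is the largest degree of its edges. In all asymptotic statements, the arena is fixed and $n\to\infty$.

The $n$ players start in $\mathsf{src}$. In each round $t=0,1,\dots$, they simultaneously choose an outgoing edge. If $x_{e,t}$ players choose $e$, each of them pays $f_e(x_{e,t})$. The cost of a player is the sum of their payments, or $+\infty$ if they never reach $\mathsf{tgt}$. A *strategy* maps each finite history to the next edge.

A *route* is an infinite walk from $\mathsf{src}$ that reaches $\mathsf{tgt}$. A *blind profile* assigns a route to each player, and we denote it by its family of loads $x=(x_{e,t})$. Its *duration* is the number of rounds until everyone has reached $\mathsf{tgt}$.

### 2.2 Social optima and equilibria

The *social cost* and the *potential* of $x$ are
$$
\mathrm{sc}(x)=\sum_{e,t}x_{e,t}f_e(x_{e,t}),\qquad
\psi(x)=\sum_{e,t}F_e(x_{e,t}),\quad\text{where }F_e(k)=\sum_{i=1}^kf_e(i).
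$$
We write $\mathrm{opt}(n)$ for the least social cost with $n$ players. In ratios of costs, $0/0$ is read as $1$.

A *Nash equilibrium* (NE) is a strategy profile in which no player can lower their cost by changing strategy. A blind profile minimizing $\psi$ is stable against changes of route. It is then an NE, since any profitable deviation against blind opponents amounts to a change of route. These arguments from [3] do not use the form of the cost functions.

A *blind coarse correlated equilibrium* (blind CCE) is a probability distribution over blind profiles under which no player can lower their expected cost by switching to a fixed route. Blind NEs, pure or mixed, are special cases. Summing this condition over the players gives, for every route $(e_t)_{t\ge0}$,
$$
\mathbb E\,\mathrm{sc}(x)\ \le\ n\;\mathbb E\sum_t f_{e_t}(x_{e_t,t}+1)\ <\ \infty .
\tag{2}
$$

### 2.3 The exponent of an arena

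**Definition 1.** Let $p$ be the least integer $k\ge0$ such that some infinite walk from $\mathsf{src}$ has degree at most $k$.

- An edge is *low* if its degree is at most $p$.
- A *waiting cycle* is a cycle of low edges that is reachable from $\mathsf{src}$ by low edges.
- A *haven* is a state lying on a cycle of degree less than $p$. In particular, $\mathsf{tgt}$ is a haven.

Let $q$ be the least integer $k\ge p$ such that a possibly empty walk of degree at most $k$ leads from a waiting cycle to a haven. The *exponent* of the arena is the number $\alpha$ given by (1).

We have $q=p$ if, and only if, a haven is reachable from $\mathsf{src}$ by low edges. In that case $\alpha=p$. Otherwise $p<\alpha<p+1$.

**Example 2.** Let $\mathsf{src}$ have a loop of cost $1$ and an edge of cost $x$ to $\mathsf{tgt}$. Then $(p,q)=(0,1)$. For $n=L(L+1)/2$, we get a blind NE by letting $L-t$ players leave in round $t$. Everyone pays $L$, so the social cost is asymptotic to $\sqrt2\,n^{3/2}$. The optimum spreads departures over more rounds, and its cost is asymptotic to $\frac43n^{3/2}$.

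**Example 3.** Consider a path $\mathsf{src}\to v\to\mathsf{tgt}$ with costs $x^2$ and $x^{100}$. Add a loop of cost $x$ on $\mathsf{src}$ and a loop of cost $1$ on $v$. Then $p=1$, the state $v$ is a haven, $q=2$ and $\alpha=4/3$. The edge of degree $100$ plays no role: waiting in $v$ is so cheap that players can afford to cross it almost alone.

## 3 Socially-optimal strategy profiles

When $\alpha=0$, the optimal cost per player is bounded, and a direct argument handles both optima and equilibria.

**Lemma 4.** *If $\alpha=0$, there is $\mu\in\mathbb N$ such that $\mathrm{opt}(n)\ge\mu n-O(1)$ and every blind CCE has expected social cost at most $\mu n$.*

When $\alpha>0$, we treat the social cost and the potential together. A *weight* $g$ consists of non-decreasing functions $g_e\colon\mathbb N\to\mathbb R_{\ge0}$ with $g_e(0)=0$. We require that $g_e=0$ for free edges, and that $g_e(x)\sim c_ex^{d_e+1}$ with $c_e>0$ for the other edges. We call $c=(c_e)$ the *leading coefficients* of $g$.

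Let $g(x)=\sum_{e,t}g_e(x_{e,t})$, and let $M_g(n)$ be its infimum over blind profiles with $n$ players. The social cost is a weight with $c_e=a_e$. The potential is a weight with $c_e=a_e/(d_e+1)$.

**Theorem 5.** *Assume $\alpha>0$. There is a function $c\mapsto\Gamma(c)\in(0,\infty)$ such that, for every weight $g$ with leading coefficients $c$:*

*(a) $M_g(n)\sim\Gamma(c)\,n^{1+\alpha}$;*

*(b) for each $\varepsilon>0$, there are $n$-player blind profiles $y^n$ of duration $O(n)$ with $g(y^n)\le(\Gamma(c)+\varepsilon+o(1))\,n^{1+\alpha}$;*

*(c) if $c'_e=\lambda_{d_e}c_e$ for positive numbers $\lambda_0,\lambda_1,\dots$, then $\Gamma(c')=\lambda_p^{q/(q+1)}\lambda_q^{1/(q+1)}\,\Gamma(c)$.*

Both results are proved in Appendix A. To see where the exponent comes from, suppose that the crowd drains in about $T$ rounds. Waiting then has weight of order $n^{p+1}T$, and crossing the bottleneck has weight of order $T(n/T)^{q+1}$. From now on we let $T=n^{\alpha-p}$, which balances the two:
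$$
n^{1+\alpha}=n^{p+1}T=n^{q+1}T^{-q},\qquad T=o(n).
\tag{3}
$$

For $q>p$, we show that any good profile can be summarized by a finite *plan*, which records how the crowd moves between groups of cycles. Conversely, any plan can be executed at any speed. Slowing it down by a factor $\tau$ multiplies its waiting weight by $\tau$ and its bottleneck weight by $\tau^{-q}$. This gives property (c) without computing $\Gamma$.

## 4 Nash equilibria

### 4.1 Blind equilibria

We now prove the main result.

**Theorem 6.** *Fix an arena whose cost functions are zero or asymptotic to monomials of integer degree, and let $\alpha$ be its exponent. Either $\mathrm{opt}(n)=0$ for all $n$, or $\mathrm{opt}(n)/n^{1+\alpha}$ has a finite positive limit. If, for each $n$, $S_n$ is the expected social cost of some blind CCE with $n$ players, then*
$$\lim_{n\to\infty}\frac{S_n}{\mathrm{opt}(n)}=\Lambda(\alpha).$$
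*In particular, the prices of anarchy and of stability of blind NEs both converge to $\Lambda(\alpha)$.*

*Proof.* If $\alpha=0$, this follows from Lemma 4, since blind NEs exist and $\Lambda(0)=1$. Assume $\alpha>0$, and let $\Gamma_{\mathrm{sc}}$ and $\Gamma_\psi$ be the constants of Theorem 5 for the social cost and the potential. Property (c) with $\lambda_d=d+1$ gives
$$\Gamma_{\mathrm{sc}}=(p+1)^{q/(q+1)}(q+1)^{1/(q+1)}\,\Gamma_\psi .$$
By property (a), it remains to prove that $s_n=S_n/n^{1+\alpha}$ tends to $(1+\alpha)\Gamma_\psi$.

Fix $\varepsilon>0$. There is a constant $K$ such that $kf_e(k+1)\le(1+\varepsilon)kf_e(k)+K$ for all $e$ and $k$. Since $f_e$ is non-decreasing, all $k,l\in\mathbb N$ satisfy
$$F_e(l)\ge F_e(k)+(l-k)f_e(k+1)\qquad\text{and}\qquad F_e(0)\ge F_e(k)-kf_e(k).$$
Using the first inequality when $l>0$ and the second when $l=0$, we get
$$
F_e(l)\ \ge\ F_e(k)+l\,f_e(k+1)-(1+\varepsilon)\,kf_e(k)-K\cdot\mathbf 1_{l>0}.
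\tag{4}
$$

Fix $h>0$ and let $m=\lceil hn\rceil$. Let $y$ be the $m$-player profile given by property (b) for $\psi$ and $\varepsilon$, and let $x$ be drawn from the equilibrium. We sum (4), with $k=x_{e,t}$ and $l=y_{e,t}$, over all rounds and all non-free edges. As $y$ has duration $O(n)$,
$$
\psi(y)\ \ge\ M_\psi(n)+\sum_{e,t}y_{e,t}f_e(x_{e,t}+1)-(1+\varepsilon)\,\mathrm{sc}(x)-O(n).
$$
Applying (2) to each of the $m$ routes of $y$ shows that the middle sum has expectation at least $hS_n$. Taking expectations and dividing by $n^{1+\alpha}$ yields
$$(\Gamma_\psi+\varepsilon)\,h^{1+\alpha}\ \ge\ \Gamma_\psi+(h-1-\varepsilon)\,s_n-o(1).$$
Let $n\to\infty$ and then $\varepsilon\to0$. The quotient $\Gamma_\psi\,(h^{1+\alpha}-1)/(h-1)$ is thus an upper bound on $\limsup s_n$ when $h>1$, and a lower bound on $\liminf s_n$ when $h<1$. It tends to $(1+\alpha)\Gamma_\psi$ as $h\to1$. ∎

The number $\Lambda(\alpha)$ is the ratio of the arithmetic mean to the geometric mean of a list containing $q$ copies of $p+1$ and one copy of $q+1$. This has the following consequences. The remaining proofs of this section are in Appendix B.

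**Corollary 7.** *The limit in Theorem 6 has the following properties.*

1. *It lies in $[1,2)$, and equals $1$ if, and only if, $\alpha$ is an integer.*
2. *It is at most $\Lambda_d$ in arenas of degree at most $d$. For piecewise-affine costs, it is $3\sqrt2/4$ if $\alpha=1/2$, and $1$ otherwise.*
3. *On a given graph, it equals $1$ for all our cost functions if, and only if, no cycle other than the loop on $\mathsf{tgt}$ is reachable from $\mathsf{src}$. On any other graph, every pair $0\le p\le q$ occurs.*

**Remark 8.** The degrees must be integers. A single edge of cost $\lceil\sqrt x\,\rceil$ has the same growth rate $n^{3/2}$ as Example 2, but no inefficiency.

### 4.2 General Nash equilibria

General NEs can be cheaper than all blind NEs [3]. In the worst case over arenas of bounded degree, this advantage vanishes in heavy traffic. Let $\mathrm{PoS}(n)$ and $\mathrm{PoA}(n)$ denote the two prices for general NEs.

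**Theorem 9.** *Let $d\ge1$. Every arena of degree at most $d$ satisfies $\limsup_n\mathrm{PoS}(n)\le\Lambda(\alpha)\le\Lambda_d$. There is a two-state arena of degree $d$ in which $\mathrm{PoS}(n)\to\Lambda_d$.*

Punishing strategies, however, can sustain much worse outcomes. The restriction to blind strategies in Theorem 6 is therefore needed.

**Lemma 10.** *For each integer $k\ge2$, there is an arena with linear costs and no cycle other than the loop on $\mathsf{tgt}$, such that $\alpha=1$ and $\limsup_n\mathrm{PoA}(n)\ge k$.*

## 5 Conclusion and future works

In symmetric dynamic NCGs with asymptotically polynomial costs, the inefficiency of blind equilibria can survive in heavy traffic, and its limit is determined by the growth rate of the social cost. The topology and the coefficients also affect the constant $\Gamma$, but that constant cancels in the ratio.

Our proof gives neither a rate of convergence nor an algorithm for $\Gamma$. Both are natural next steps, as is the case of several source-target pairs.

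## A Proofs of Section 3

**Proof of Lemma 4.** Here $p=q=0$, so havens are the states on free cycles. Set $a_e=0$ for free edges. Consider the walks that reach a haven from $\mathsf{src}$ by low edges and then continue to $\mathsf{tgt}$. Charge $a_e$ for each edge of the first part and $f_e(1)$ for each edge of the second part. Let $\mu\in\mathbb N$ be the least total charge.

Take a walk achieving $\mu$, and insert $k$ turns of a free cycle at its haven. Apply (2) to this route and let $k\to\infty$. Every blind profile has finite duration, so bounded convergence gives $\mathbb E\,\mathrm{sc}(x)\le\mu n$.

For the lower bound, choose $X$ such that, for all $x\ge X$, we have $f_e(x)=a_e$ on low edges and $f_e(x)\ge\mu$ on the others. Let $H=(\mu+1)|V|$. In any profile, at most $H|E|X$ players take an edge of load less than $X$ during the first $H$ rounds.

Consider any other player. If they take a non-low edge or visit a haven during those rounds, they pay at least $\mu$ in total. Otherwise, in each of $\mu+1$ blocks of $|V|$ rounds, they traverse a cycle that is not free and pay at least $1$. Hence $\mathrm{opt}(n)\ge\mu(n-H|E|X)$. ∎

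The rest of this appendix proves Theorem 5, so we assume $\alpha>0$.

### Reduction to a single haven

**Lemma A.1.** *It suffices to consider arenas whose only haven is $\mathsf{tgt}$, and to find $\Gamma(c)\in(0,\infty)$ satisfying (c) and the following two properties:*

*(L) $\liminf_n M_g(n)/n^{1+\alpha}\ge\Gamma(c)$;*

*(U) property (b) holds with duration $O(T)$.*

*Proof.* The source is not a haven, as otherwise $p=q=0$. Build an arena $\mathcal A^\circ$ by deleting the edges that leave havens, merging all havens into $\mathsf{tgt}$, and restoring the free loop.

Stopping a walk at its first haven does not increase its degree. Conversely, a walk that reaches a haven can be continued forever with edges of degree less than $p$. So $p$ is unchanged, and $\mathsf{tgt}$ is the only haven of $\mathcal A^\circ$. A haven is reachable by low edges in one arena if, and only if, the same holds in the other. When none is, the two arenas have the same waiting cycles. So $q$ is unchanged too.

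Stopping each player at their first haven does not increase the weight. Thus (L) transfers from $\mathcal A^\circ$ to the original arena.

Now take a profile of duration $O(T)$ in $\mathcal A^\circ$ and play it in the original arena. Players who reach a haven circle on a cycle of degree less than $p$. Once all of them are doing so, release a batch of at most $\lceil\log n\rceil$ players every $|V|$ rounds, along simple paths to $\mathsf{tgt}$. The duration is $O(T+n/\log n)=o(n)$.

Edges of degree less than $p$ have weight $O(n^p)$ per round, hence $o(n^{p+1})$ in total. The other edges have unchanged loads before the releases start, and loads at most $\lceil\log n\rceil$ afterwards. They add at most $n(\log n)^{O(1)}$. Both terms are $o(n^{1+\alpha})$, so (b) holds. Finally, (L) and (b) imply (a). ∎

From now on, every cycle other than the loop on $\mathsf{tgt}$ contains an edge of degree at least $p$.

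### Two estimates

For a random route, let $z_{e,t}$ be the probability that it takes $e$ in round $t$, and let
$$N_H(z)=\sum_{t<H}\ \sum_{e\,:\,d_e\ge0}c_e\,(nz_{e,t})^{d_e+1}.$$

**Lemma A.2.** *Let $H=O(n)$.*

1. *Every $n$-player blind profile $x$ satisfies $N_H(x/n)\le(1+o(1))\,g(x)+o(n^{1+\alpha})$.*
2. *If a random route always reaches $\mathsf{tgt}$ within $H$ rounds, then some $n$-player blind profile $y$ of duration at most $H$ satisfies $g(y)\le(1+o(1))\,N_H(z)+o(n^{1+\alpha})$.*

*Proof.* For each $\varepsilon>0$ there is $K$ such that
$$\big|g_e(\lceil s\rceil)-c_es^{d_e+1}\big|\le\varepsilon c_es^{d_e+1}+K$$
for all non-free edges and all real $s\ge0$. Over $H$ rounds, the terms $K$ add up to $O(n)=o(n^{1+\alpha})$. This proves the first claim.

For the second, $nz$ is a flow of value $n$ in the acyclic time-expanded graph on $V\times\{0,\dots,H\}$. By the integrality theorem for flows [8], there is an integer flow $y$ of value $n$ with $y_{e,t}\le\lceil nz_{e,t}\rceil$. It decomposes into $n$ routes, and the same estimate applies. ∎

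**Lemma A.3.** *For each $C$ there is $C'$ with the following property. If $g(x)\le Cn^{1+\alpha}$ and $H\ge|V|$, then the fraction $r$ of players outside $\mathsf{tgt}$ after $H$ rounds satisfies $r^{p+1}\le C'(T/H+1/n)$.*

*Proof.* In each block of $|V|$ rounds before $H$, each of these players traverses a cycle, and hence an edge of degree at least $p$. So in some round of the block, one such edge has load at least $rn/(|V||E|)$. For constants $\gamma,K>0$ depending only on $g$ and the arena, we get
$$\lfloor H/|V|\rfloor\,\big(\gamma\,(rn)^{p+1}-K\big)\le g(x)\le Cn^{p+1}T .$$
Rearranging gives the claim. ∎

### The case $q=p$

Here $\alpha=p\ge1$ and $T=1$. Define
$$\Gamma(c)=\inf\ \sum_t\sum_{e\,:\,d_e=p}c_e\,z_{e,t}^{p+1},$$
over all random routes that take finitely many values and use only low edges. Such routes exist because $q=p$. By minimality of $p$, each has an edge of degree $p$ among its first $|V|$ edges, so $\Gamma(c)>0$. Property (c) is immediate. Property (U) follows from Lemma A.2, since edges of smaller degree contribute $O(n^p)$.

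For (L), let $\ell$ be the limit inferior, which is finite by (U). Take profiles $x^n$ with $g(x^n)/n^{p+1}\to\ell$ along a subsequence. Fix $H$, and pass to a further subsequence along which the distribution of the first $H$ edges of a uniformly random player converges.

By Lemma A.2, the limit distribution uses only low edges, and the sum defining $\Gamma$, restricted to $t<H$, is at most $\ell$. By Lemma A.3, it misses $\mathsf{tgt}$ with probability at most $r_H=(C'/H)^{1/(p+1)}$. For large $H$, conditioning on arrival gives $\Gamma(c)\le(1-r_H)^{-p-1}\ell$. Letting $H\to\infty$ proves (L).

### The case $q>p$: pools and plans

Now $T\to\infty$. To account for the lengths of cycles, we record time modulo $P=|V|!$. Let $\widehat G$ be the graph on $V\times\mathbb Z_P$ with an edge $(e,i)$ from $(v,i)$ to $(v',i+1)$ for each edge $e$ from $v$ to $v'$. This edge inherits the degree and the coefficient of $e$. We call $i$ the *layer* of $(v,i)$ and of $(e,i)$. Routes lift to walks from $(\mathsf{src},0)$.

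A *pool* is a strongly connected component of the low-edge subgraph of $\widehat G$ that contains an edge. It is *initial* if it is reachable from $(\mathsf{src},0)$ by low edges. The *target pool* is $\{\mathsf{tgt}\}\times\mathbb Z_P$. It is not initial, because $q>p$.

A vertex $(v,i)$ belongs to a pool if, and only if, $v$ lies on a simple low cycle. The length of that cycle divides $P$, so $(v,i)$ then lies on a closed walk of length $P$ in its pool. Padding with this walk gives the following property.

> (∗) Two vertices of a pool are joined, inside the pool, by a walk of any length that is at least $P|V|$ and congruent modulo $P$ to the difference of their layers.

A *circulation* is a non-negative function on edges that is conserved at every vertex. It has the same total in each layer, and we call this total its *mass*. For each pool $Q$, let
$$w_Q=\min_\xi\ \frac1P\sum_{(e,i)\,:\,d_e=p}c_e\,\xi(e,i)^{p+1},$$
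over circulations of mass $1$ on the edges of $Q$, and let $\xi_Q$ be a minimizer. Except in the target pool, every cycle contains an edge of degree $p$, so $w_Q>0$.

An *itinerary* of length $J$ is a sequence $(Q_0,\pi_1,Q_1,\dots,\pi_J,Q_J)$ such that:

- each $Q_j$ is a pool, and $Q_0$ is initial;
- each $\pi_j$ is a simple path in $\widehat G$ of degree at most $q$, possibly a single vertex, from a vertex of $Q_{j-1}$ to a vertex of $Q_j$.

There are finitely many itineraries of each length. For a distribution over itineraries of length $J$, let $m_j(Q)=\Pr[Q_j=Q]$ and $\eta_j(e,i)=\Pr[(e,i)\in\pi_j]$. Define
$$
W=\sum_{j=0}^J\sum_Qw_Q\,m_j(Q)^{p+1},\qquad
B=P^q\sum_{j=1}^J\ \sum_{(e,i)\,:\,d_e=q}c_e\,\eta_j(e,i)^{q+1}.
$$
The distribution is a *plan* if $Q_J$ is always the target pool. We set
$$\Gamma(c)=\inf\ \big(\tau W+\tau^{-q}B\big),$$
over all plans of all lengths and all $\tau>0$.

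**Lemma A.4.** *We have $0<\Gamma(c)<\infty$, and (c) holds.*

*Proof.* The definition of $q$ provides a plan of length $1$, so $\Gamma(c)<\infty$.

Given a plan, let $k\ge1$ be the first index at which the target pool has probability at least $1/2$. Then $W\ge\gamma k$ for a constant $\gamma>0$ independent of the plan. By minimality of $q$, an itinerary in which $Q_k$ is the target pool has an edge of degree $q$ in one of $\pi_1,\dots,\pi_k$. So the numbers $\eta_j(e,i)$ with $j\le k$ and $d_e=q$ sum to at least $1/2$. There are $O(k)$ of them, so convexity gives $B\ge\gamma k^{-q}$, after decreasing $\gamma$. Hence
$$\tau W+\tau^{-q}B\ge\gamma\big(\tau k+(\tau k)^{-q}\big)\ge\gamma.$$

Replacing $c$ with $c'$ leaves the set of plans unchanged, multiplies $W$ by $\lambda_p$ and multiplies $B$ by $\lambda_q$. Substituting $\tau=(\lambda_q/\lambda_p)^{1/(q+1)}\tau'$ gives (c). ∎

In the next two proofs, $\tau$ is fixed and $D=P\lceil\tau T/P\rceil$, so that $D\sim\tau T$.

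**Lemma A.5.** *Property (U) holds.*

*Proof.* Fix a plan and $\tau$ with $\tau W+\tau^{-q}B\le\Gamma(c)+\varepsilon$. Let $R=4P|V|$, and take $n$ large enough that $D>R$.

For each pool $Q$, there is a random infinite walk $\zeta_Q$ in $Q$ that takes $e$ in round $t$ with probability $\xi_Q(e,t\bmod P)$. To obtain it, draw the first edge according to $\xi_Q$ in layer $0$, and then choose outgoing edges in proportion to $\xi_Q$.

Draw independently an itinerary from the plan, the walks $\zeta_Q$, and a uniform offset $u\in\{0,P,\dots,D-P\}$. Let $t_j=R+u+(j-1)D$. We build a random route as follows.

- During the first $R$ rounds, it takes low edges to join $\zeta_{Q_0}$.
- During the $R$ rounds starting at $t_j$, it *switches* from $\zeta_{Q_{j-1}}$ to $\zeta_{Q_j}$. Let $i\in\{0,\dots,P-1\}$ be the layer of the first vertex of $\pi_j$. The route moves inside $Q_{j-1}$ so as to reach that vertex at time $t_j+P|V|+i$. It then follows $\pi_j$, and moves inside $Q_j$ so as to join $\zeta_{Q_j}$ at time $t_j+R$.
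- At all other times, it follows the walk $\zeta_Q$ of its current pool.

These connections exist by (∗). The route reaches $\mathsf{tgt}$ within $H=JD+2R=O(T)$ rounds. In any given round, it is switching with probability $O(1/D)$. Therefore $z_{e,t}=O(1/D)$ for all non-low edges.

*Phase $j$* consists of the rounds $t=R+(j-1+\sigma)D$ with $0\le\sigma<1$. A round is *regular* if it belongs to a phase and is not among the first $R$ rounds of that phase. Only $O(1)$ rounds before $H$ are irregular. In a regular round of phase $j$, switch $j-1$ is over and switch $j+1$ has not begun.

*Edges of degree $q$.* Given the itinerary, each edge of $\pi_j$ is taken at a fixed delay after $t_j$, and $t_j$ is uniform over $D/P$ values. So $z_{e,t}\le(P/D)\,\eta_j(e,t\bmod P)$ in the regular rounds of phase $j$. It follows that
$$\sum_t\sum_{d_e=q}c_ez_{e,t}^{q+1}\le D^{-q}B+O(D^{-q-1}).$$

*Edges of degree $p$.* Let $t$ be a regular round of phase $j$, and let $i=t\bmod P$. We have $\Pr[t_j\le t]=\sigma+O(1/D)$. If $(e,i)$ belongs to a pool $Q$, then
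$$z_{e,t}\le\big((1-\sigma)\,m_{j-1}(Q)+\sigma\,m_j(Q)\big)\,\xi_Q(e,i)+O(1/D).$$
Otherwise $z_{e,t}=O(1/D)$. Over the rounds of a phase in a given layer, $\sigma$ has average $1/2+O(1/D)$. By convexity, phase $j$ contributes at most
$$\frac D2\sum_Qw_Q\big(m_{j-1}(Q)^{p+1}+m_j(Q)^{p+1}\big)+O(1)$$
to $\sum_t\sum_{d_e=p}c_ez_{e,t}^{p+1}$. This sum is thus at most $DW+O(1)$.

*Other edges.* Edges of degree less than $p$ contribute $O(Tn^p)$ to $N_H(z)$. Edges of degree strictly between $p$ and $q$ contribute $O(T(n/T)^q)$. Both quantities are $o(n^{1+\alpha})$ by (3). Edges of degree more than $q$ are not used.

Using (3) again, $N_H(z)\le(\tau W+\tau^{-q}B+o(1))\,n^{1+\alpha}$. Lemma A.2 concludes the proof. ∎

**Lemma A.6.** *Property (L) holds.*

*Proof.* Let $\ell<\infty$ be the limit inferior in (L). Take profiles $x^n$ with $g(x^n)/n^{1+\alpha}\to\ell$ along a subsequence, and write $z=x^n/n$. Fix $\tau>0$ and $J\ge2$. By Lemma A.2,
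$$N_{JD}(z)\le(\ell+o(1))\,n^{1+\alpha}.\tag{5}$$
In particular, an edge of degree $d\ge0$ satisfies $\sum_{t<JD}z_{e,t}^{d+1}=O(n^{\alpha-d})$.

Pick a uniformly random player and an independent uniform offset $u\in\{0,\dots,D-1\}$. We observe the lifted route of that player at the times $t_j=u+(j-1)D$, for $1\le j\le J$. We first show that each of the following events has probability tending to $1$, along a further subsequence.

*(i) The route visits an initial pool at some time $t_0\le t_1$.* Since $\alpha<p+1$, we have $z_{e,t}\to0$ for non-low edges, uniformly in $t<JD$. So with probability tending to $1$, the first $|V|$ edges are low. They then contain a cycle of the arena, so the route visits an initial pool within $|V|$ rounds. Moreover, $\Pr[t_1\ge|V|]\to1$. We let $t_0$ be the time of the first such visit.

*(ii) The route takes no edge of degree $d>q$ before time $JD$.* By Hölder's inequality and (3),
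$$\Big(\sum_{t<JD}z_{e,t}\Big)^{d+1}=O\big(T^dn^{\alpha-d}\big)=O\big((T/n)^{d-q}\big)\longrightarrow0 .$$

*(iii) The route is in a pool at each of the times $t_1,\dots,t_J$.* Define
$$\xi_j(e,i)=\frac PD\sum_{\substack{(j-1)D\le t<jD\\ t\equiv i\ (\mathrm{mod}\ P)}}z_{e,t}.$$
Then $\xi_j/P$ is the distribution of the edge taken in round $t_j$. The function $\xi_j$ has total $1$ in each layer. At each vertex, its inflow and outflow differ by at most $P/D$, since only the two ends of the time interval contribute to the difference. Along a subsequence, $\xi_j$ thus converges to a circulation $\bar\xi_j$. This circulation vanishes on non-low edges, as seen in (i). Its support is a union of cycles, and therefore lies in the pools.

When (i)–(iii) hold, let $Q_j$ be the pool occupied at time $t_j$. Let $\pi_j$ be obtained by erasing the cycles of the lifted route between $t_{j-1}$ and $t_j$. This defines an itinerary. Passing to a subsequence again, we may assume that its distribution converges. Let $m_j$, $\eta_j$, $W$ and $B$ refer to the limit distribution.

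*Bound on $W$.* For $j\ge1$, the restriction of $\bar\xi_j$ to a pool $Q$ is a circulation of mass $m_j(Q)$. By the definition of $w_Q$ and Jensen's inequality,
$$
\sum_Qw_Q\,m_j(Q)^{p+1}\le\frac1P\sum_{(e,i)\,:\,d_e=p}c_e\,\bar\xi_j(e,i)^{p+1}
\le\liminf_n\frac1D\sum_{t=(j-1)D}^{jD-1}\ \sum_{d_e=p}c_ez_{e,t}^{p+1}.
$$
The term $j=0$ of $W$ is at most $w_{\max}=\max_Qw_Q$. Hence
$$\tau W\le\tau w_{\max}+\liminf_n\ T^{-1}\sum_{t<JD}\sum_{d_e=p}c_ez_{e,t}^{p+1}.\tag{6}$$

*Bound on $B$.* Let $\omega_1(t)=\Pr[t<t_1]$, and let $\omega_j(t)=\Pr[t_{j-1}\le t<t_j]$ for $j\ge2$. Then $\sum_j\omega_j(t)\le1$ for each $t$, and $\sum_{t\equiv i}\omega_j(t)\le D/P$ for each $j$ and $i$.

The offset is independent of the player, so the probability that $\pi_j$ contains $(e,i)$ is at most $\sum_{t\equiv i}\omega_j(t)z_{e,t}$. By Hölder's inequality,
$$\Big(\sum_{t\equiv i}\omega_j(t)z_{e,t}\Big)^{q+1}\le(D/P)^q\sum_{t\equiv i}\omega_j(t)\,z_{e,t}^{q+1}.$$
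Multiplying by $P^qc_e$ and summing over $j$ and $(e,i)$, we get
$$\tau^{-q}B\le\liminf_n\ T^q\sum_{t<JD}\sum_{d_e=q}c_ez_{e,t}^{q+1}.\tag{7}$$

By (3), the expressions under the limits in (6) and (7) are the contributions of degrees $p$ and $q$ to $N_{JD}(z)/n^{1+\alpha}$. So (5) gives
$$\tau W+\tau^{-q}B\le\ell+\tau w_{\max}.$$

It remains to turn the limit distribution into a plan. By Lemma A.3 with $H=(J-1)D$, the probability that $Q_J$ is not the target pool is at most
$$r=\Big(\frac{C'}{\tau(J-1)}\Big)^{1/(p+1)},$$
where $C'$ depends on neither $\tau$ nor $J$. For large $J$ we have $r<1$. Conditioning on $Q_J$ being the target pool then yields a plan, and multiplies each $m_j(Q)$ and each $\eta_j(e,i)$ by at most $1/(1-r)$. Therefore
$$\Gamma(c)\le(1-r)^{-q-1}\,(\ell+\tau w_{\max}).$$
Letting $J\to\infty$ and then $\tau\to0$ gives $\Gamma(c)\le\ell$. ∎

This completes the proof of Theorem 5.

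## B Proofs of Section 4

**Proof of Corollary 7.** The inequality of arithmetic and geometric means gives $\Lambda(\alpha)\ge1$, with equality exactly when $p=q$.

Let $\beta=1/(q+1)$ and $\kappa=(q+1)/(p+1)\ge1$. Then
$$\Lambda(\alpha)=(1-\beta)\kappa^{-\beta}+\beta\kappa^{1-\beta}.$$
The derivative in $\kappa$ is $\beta(1-\beta)\kappa^{-\beta-1}(\kappa-1)\ge0$. For fixed $q$, the maximum is thus reached at $p=0$, where it equals $(2-\beta)\beta^\beta=\Lambda_q$.

For $0<\beta<1$, the logarithmic derivative of $(2-\beta)\beta^\beta$ is
$$1+\ln\beta-\frac1{2-\beta}\ \le\ \beta-\frac1{2-\beta}\ <\ 0 .$$
So $\Lambda_q$ increases strictly with $q$, and its limit is $2$. Piecewise-affine costs have degree at most $1$, so for them $p<q$ forces $(p,q)=(0,1)$. This proves the first two claims.

If the loop on $\mathsf{tgt}$ is the only reachable cycle, then it is the only waiting cycle, and $q=p$. Otherwise, choose another reachable cycle and a path from $\mathsf{src}$ to it. Give their edges cost $x^p$, and give cost $x^q$ to all other edges except the loop on $\mathsf{tgt}$. This arena realizes the pair $(p,q)$. ∎

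**Proof of Theorem 9.** Blind NEs exist and are NEs, so the upper bounds follow from Theorem 6 and Corollary 7.

For tightness, let $\mathsf{src}$ have a loop of cost $1$ and an edge of cost $x^d$ to $\mathsf{tgt}$. Then $(p,q)=(0,d)$. For an integer $L$, let $k_t=\lfloor(L-t)^{1/d}\rfloor$ for $t\le L$, and $k_t=0$ afterwards. Choose the least $L$ such that $\sum_tk_t\ge n$. Then $n=\Theta(L^{1+1/d})$ and $\sum_tk_t-n<L^{1/d}$.

Fix any NE and any player. Consider the play in which this player keeps looping while the others follow their strategies. There are only $n-1$ others, so in some round $t$ fewer than $k_t$ of them leave. Moves are simultaneous, so the player can deviate by looping until that round and then leaving. This costs at most $t+k_t^d\le L$.

Hence everyone pays at most $L$ in the NE, and the number $x_t$ of players leaving in round $t$ satisfies $x_t\le k_t$. Moreover, $\sum_t(k_t-x_t)<L^{1/d}$.

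The social cost is $\sum_t(tx_t+x_t^{d+1})$. For $t\le L$, the function $s\mapsto ts+s^{d+1}$ has derivative at most $(d+1)L$ on $[0,k_t]$. So the social cost of every NE is within $(d+1)L^{1+1/d}=O(n)$ of $\sum_t(tk_t+k_t^{d+1})$. All NEs therefore have the same cost as a blind NE, up to $O(n)=o(\mathrm{opt}(n))$. Theorem 6 gives $\mathrm{PoS}(n)\to\Lambda_d$. ∎

**Proof of Lemma 10.** The states are $\mathsf{src}$, $v$, $\mathsf{tgt}$, and $u_j,u'_j$ for $1\le j\le k$. The edges $\mathsf{src}\to v$, $\mathsf{src}\to u_j$ and $u_j\to u'_j$ are free. Each edge $v\to u'_j$ costs $(k-1)x$, and each edge $u'_j\to\mathsf{tgt}$ costs $x$. Then $p=q=1$.

Let $n$ be a multiple of $k$. Splitting the players evenly among the states $u_j$ shows that $\mathrm{opt}(n)\le n^2/k$.

Now let everyone go to $v$ and then split evenly among the states $u'_j$, so that each player pays $n$. If a single player is seen in some $u_j$ after the first round, all the others move to $u'_j$ instead. A player who deviates in the first round therefore pays $n$ on the last edge. A player who deviates in the second round pays $k(n/k+1)>n$. This is an NE of social cost $n^2$, so $\mathrm{PoA}(n)\ge k$. ∎
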